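# Learning to Price and Stock Without a Demand Model: Minimax Regret Against Dynamic Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer who sets prices and inventory from contextual information observes only sales, and unsold stock constrains later decisions. Existing online guarantees for this problem assume additive demand noise and use a one-period benchmark. We remove both restrictions. Demand may depend on the context arbitrarily, and the ordering cost may be any nondecreasing function. The benchmark is a clairvoyant dynamic policy that switches freely among $N$ decision rules.

With $K\ge2$ prices and lost-sales penalty $b$, we show that the minimax regret over $T$ periods is
$$\tilde\Theta\big(\sqrt{KT\log N}+(bT)^{2/3}(K\log N)^{1/3}\big),$$
provided that stock clears in bounded expected time. The first term is the contextual bandit rate, so carry-over and fixed costs leave the rate unchanged. The second term is the cost of censoring. We also determine the minimax regret for continuous prices at every integer order of smoothness. The algorithm is oracle-efficient. It rests on a sequencing rule that turns the inventory system into a static experiment.

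## 1 Introduction

Han, Ding and Zhang [2026] studied joint pricing and inventory control with contexts and censored demand. Their demand is a linear combination of basis functions plus i.i.d. noise. Against a myopic benchmark they obtained regret of order $T^{2/3}$, or $\sqrt T$ under concavity, and they asked what happens beyond the linear additive model. Han et al. [2026] allowed a nonparametric mean, but kept additive noise and dropped carry-over. They list dynamic inventory states and general conditional demand laws as open directions.

This paper treats both directions together. In each period the firm sees a context, posts a price, orders stock and observes its sales. The whole demand distribution may change with the context and the price. Orders may carry setup costs, quantity discounts or truckload charges.

Three difficulties arise. First, the myopic profit is unattainable in general, so the firm must compete with the solution of a dynamic program that has no convexity. Second, the inventory state determines which prices and stock levels are tried, and its distribution is unknown. The firm therefore does not control its own sampling distribution. Third, without additive noise, sales reveal nothing about the size of lost demand.

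| Paper | Context | Censored | Demand | Inventory | Regret in $T$ |
|---|---|---|---|---|---|
| Chen et al. [2022] | No | No | Additive noise | Fixed cost | $\sqrt T$ |
| Chen et al. [2024] | No | Yes | Additive noise | Carry-over | $T^{3/5}$ |
| Han, Ding and Zhang [2026] | Yes | Yes | Linear, additive noise | Carry-over | $T^{2/3}$ |
| Han et al. [2026] | Yes | Yes | Hölder, additive noise | No carry-over | Depends on dimension |
| **This paper** | Yes | Yes | Arbitrary on a price menu, or analytic in price | Carry-over, any ordering cost | $\sqrt T+(bT)^{2/3}$ |
| **This paper** | Yes | Yes | $m$ derivatives in price | Carry-over, any ordering cost | $T^{\frac{m+1}{2m+1}}+(bT)^{\frac{2m+1}{3m+1}}$ |

*Table 1: Regret without concavity, omitting logarithms.*

Our contributions are as follows.

1. **A reduction that removes the inventory state.** The firm can draw a batch of starting inventories and decisions in advance, and then execute them in an adaptive order. The data are exactly i.i.d. The extra cost is controlled by the Kolmogorov distance between starting and ending inventories (Section 4.1).
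2. **Minimax regret against dynamic policies.** We give an oracle-efficient algorithm (Theorem 1) and lower bounds that match it in $T$, $K$, $\log N$ and $b$, up to logarithms (Theorem 3).
3. **The unrestricted optimum.** Given a finite family of candidate demand laws, the same rates hold against the best of all policies, even though the context distribution is unknown (Theorem 2). Without contexts, no candidate family is needed.

These results concern a larger model than the additive one. They do not supersede the faster rates available for $b>0$ when additive noise makes the penalty identifiable from sales.

### 1.1 Related Work

**Dynamic pricing.** The exponent $2/3$ for nonparametric pricing is due to Kleinberg and Leighton [2003]. Wang et al. [2021] obtained $(m+1)/(2m+1)$ using local polynomials. Zhang, Wang and Luo [2026] allow general censored demand, with exogenous inventory and no lost-sales penalty.

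**Inventory control.** Huh and Rusmevichientong [2009] bound excess stock by a queueing argument, which our Proposition 3 resembles. Yuan et al. [2021] treat fixed costs and Ding et al. [2024] treat features, both without pricing. Separating profit into an observable part and a demand term is standard [Lugosi et al., 2017; Agrawal and Jia, 2019].

Our static objective is a penalized form of the linear program of Manne [1960]. Gilmore and Gomory [1964] studied the offline sequencing of jobs with starting and ending states. Our online rule is the circular parking rule of Konheim and Weiss [1966]. We know of no earlier use of it in learning.

**Joint pricing and inventory control.** Chen et al. [2021] and Chen et al. [2024] study censored additive demand without contexts. Chen et al. [2022] learn $(s,S,p)$ policies when demand is backlogged and observed.

**Contextual bandit.** Our exploration constraint, sparsification argument and induction over batches adapt Dudík et al. [2011] and Agarwal et al. [2014]. Agrawal et al. [2016] extended that method to concave objectives. Cesa-Bianchi et al. [2017] and Zhang et al. [2023] study one-sided feedback. None of these works has a controlled inventory state. That costly information leads to the exponent $2/3$ is familiar from partial monitoring [Cesa-Bianchi et al., 2006].

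**Notations.** Let $\mathcal G=\{0,1/T,\dots,1\}$. Rounding down and up to $\mathcal G$ is written $\lfloor\cdot\rfloor_{\mathcal G}$ and $\lceil\cdot\rceil_{\mathcal G}$. The letter $c$ denotes absolute constants, and $c'$ denotes constants that may also depend on the parameters $m,L_0,\tau$ below. Both may change from line to line. The notations $\tilde{\mathcal O}$ and $\tilde\Theta$ hide powers of $\log T$.

## 2 Basic Setting

A firm sells one product for $T\ge3$ periods. Contexts $x_t$ are i.i.d. from an unknown law on an arbitrary measurable space. Given a context $x$ and a price $p\in\mathcal P\subseteq[0,1]$, demand has an unknown distribution function $F(\cdot\mid x,p)$ on $[0,1]$. We write $D_t=F^{-1}(U_t\mid x_t,p_t)$ with independent uniform variables $U_t$, and put $\omega_t=(x_t,U_t)$.

**Decision dynamics.** The firm knows the holding cost $h$, the penalty $b$ and the carry-over rate $\rho$, all in $[0,1]$. It also knows the ordering cost $C:[0,1]\to[0,1]$, which is nondecreasing with $C(0)=0$. The initial inventory $I_1\in[0,1]$ is arbitrary. Period $t$ proceeds as follows.

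1. The firm observes $x_t$ and $I_t$.
2. It chooses a price $p_t$ and a stock level $y_t\in[I_t,1]$.
3. It observes the sales $o_t=\min\{D_t,y_t\}$.
4. It earns $q_t=p_to_t-b(D_t-y_t)^+-h(y_t-D_t)^+-C(y_t-I_t)$, which lies in $[-2,1]$.
5. The inventory becomes $I_{t+1}=\rho(y_t-D_t)^+$.

**Full information benchmark.** A *rule* $\pi$ maps a context $x$ to a price $p_\pi(x)$ and a target $z_\pi(x)\in[0,1]$. Following it means stocking $\max\{I_t,z_\pi(x_t)\}$. Fix a class $\Pi$ of $N$ rules.

The benchmark knows all distributions. Before each context arrives, it picks a rule from $\Pi$ as an arbitrary function of time, inventory and history. Let $\mathrm{OPT}(\Pi)$ be its best expected total profit, and define
$$\mathcal R_\Pi(T)=\mathrm{OPT}(\Pi)-\mathbb E\sum_{t=1}^Tq_t .$$

This covers feedback policies that read the inventory to precision $1/T$, such as context-dependent $(s,S,p)$ policies, since each consists of $T+1$ rules. If $\Pi$ contains all measurable rules, the benchmark is the optimal policy. We then write $\mathrm{OPT}$ and $\mathcal R(T)$.

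A myopic benchmark would be unattainable here. Take $\rho=p=1$, $h=1/2$, $b=0$, $C=0$ and two equally likely contexts. Demand is zero in the first context and a fair coin in the second. Stocking $y$ in the second loses $(1-y)/4$ against the myopic optimum now, and at least $y/8$ in expectation in the next period.

**Assumptions.** The first assumption says that stock eventually sells or decays.

**Assumption 1.** Under each price map $p_\pi$, mean demand averaged over contexts is at least $\mu\ge0$. The number $H=\min\{1/(1-\rho),\,2/\mu\}$ is finite and known.

We write $\Lambda=1+2hH$. Some such condition is necessary. Let $\rho=h=I_1=1$, $b=0$ and $C=0$, and suppose that only an unknown one of two prices ever sells, with unit demand arriving with probability $1/T$. Averaged over the two instances, any learner has made no sale by time $t$ with probability at least $(1-1/T)^{t/2}$. For the benchmark this probability is $(1-1/T)^t$, so regret is linear.

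**Assumption 2.** One of the following holds, with known parameters.

- **Menu:** $\mathcal P$ has $K$ elements, and $F$ is arbitrary.
- **Smooth:** $\mathcal P$ is an interval, and $|\partial_p^iF(u\mid x,p)|\le L_0$ for $1\le i\le m$.
- **Analytic:** $\mathcal P$ is an interval, and each $F(u\mid x,\cdot)$ extends analytically to the complex $\tau$-neighborhood of $\mathcal P$, with modulus at most $L_0$.

Nothing is assumed about the dependence on $x$ or $u$. For example, the analytic case includes Gaussian demand clipped to $[0,1]$ whose mean is linear in price. The intercept, slope and inverse variance may be arbitrary bounded functions of the context.

We treat the three cases together. A *scheme* with parameters $(K,r,\eta)$ partitions $\mathcal P$ into cells containing $r$ nodes each, with nodes $p^1,\dots,p^K$ in total. It provides a known map $\phi:\mathcal P\to\mathbb R^K$ such that $\phi(p^i)$ is the $i$th unit vector and $\phi(p)$ is supported on the nodes of the cell of $p$. For all $u,x,p$, we require
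$$\sum_i\phi_i(p)=1,\qquad \|\phi(p)\|_2^2\le2,\qquad \Big|F(u\mid x,p)-\sum_i\phi_i(p)F(u\mid x,p^i)\Big|\le\eta. \tag{1}$$

**Proposition 1.** *The menu case has a scheme $(K,1,0)$. The smooth case has a scheme $(mJ,m,L_0J^{-m})$ for every integer $J\ge1$. The analytic case has a scheme $(r,r,1/T)$ with $r\le c'\log T$.*

*Proof.* For a menu, use singleton cells. Otherwise use equal cells and Lagrange interpolation at the $r$ Chebyshev roots of each cell. Discrete orthogonality of the rescaled Chebyshev polynomials $\mathsf T_i$ gives
$$\|\phi(p)\|_2^2=\frac1r\Big(1+2\sum_{i=1}^{r-1}\mathsf T_i(p)^2\Big)\le2.$$
The smooth case follows from the Lagrange remainder formula. In the analytic case, the error of best polynomial approximation decays geometrically in $r$, and interpolation multiplies it by at most $1+\sqrt{2r}$. ∎

## 3 Algorithm Design

**Jobs.** A *job* $a$ consists of a start $s_a\in\mathcal G$, a price map $p_a(x)$, and a stock map $y_a(x)\in\mathcal G$ with $y_a(x)\ge s_a$. It describes one period that begins with inventory $s_a$. Given a context $x$ and a demand $D$, put $o=\min\{D,y_a(x)\}$ and
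$$R_a=(p_a(x)+b)\,o-h\,(y_a(x)-o)-C(y_a(x)-s_a),\qquad e_a=\lfloor\rho(y_a(x)-o)\rfloor_{\mathcal G}.$$
The job's *nominal profit* is $R_a-bD$, and its *end* is $e_a$. Both $R_a$ and $e_a$ can be computed from sales at any stock level of at least $y_a(x)$.

The class $\Pi$ generates a set $\mathcal A_\Pi$ of at most $N(T+1)^2$ jobs. For $\pi\in\Pi$ and $s\le\theta$ in $\mathcal G$, the job $(s,\theta,\pi)$ has start $s$, price map $p_\pi$ and stock map $s+(\lfloor z_\pi\rfloor_{\mathcal G}-\theta)^+$.

**Static objective.** With demand drawn at the job's own price, define
$$\bar R_a=\mathbb E R_a,\qquad d_a=\mathbb E D,\qquad \Delta_a(u)=\mathbf 1\{s_a\ge u\}-\mathbb P(e_a\ge u)\quad(u\in\mathcal G).$$
Extend these linearly to distributions $w$ over jobs, and set
$$\Phi(w)=\bar R_w-b\,d_w-\Lambda\|\Delta_w\|_\infty .$$
This function is concave, and its range has length at most $4\Lambda$. Let $\Phi^*(\mathcal A)$ be its maximum over distributions on a finite job set $\mathcal A$.

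**Sequencing rule.** A batch of jobs is executed as follows.

- Begin with the job whose start is largest.
- After a job with end $e$, take the unused job with the largest start not exceeding $e$.
- If there is none, take the unused job with the largest start.

The first and third cases are called *restarts*. Each job is selected before the context is read. To execute job $a$, post $p_a(x_t)$ and stock $\max\{I_t,y_a(x_t)\}$.

**Parameters.** Fix a finite job set $\mathcal A$ and a scheme $(K,r,\eta)$. Put
$$\ell=\lceil\log(8T^3|\mathcal A|)\rceil,\qquad \lambda=\log(1+4T),\qquad \eta_0=\min\Big\{\frac1K,\sqrt{\frac{K\ell}{2rT}}\Big\},\qquad L=\max\Big\{1,\frac{\eta}{\eta_0}\Big\}.$$
For batch $k\ge1$, put
$$n_k=2^kK\ell,\qquad \xi_k=2^{-k/2}/K,\qquad \kappa_k=8c_1L\Lambda\xi_k,\qquad \epsilon_k=\kappa_kK\lambda,$$
where $c_1\ge1$ is the absolute constant of Lemma 4.

We may assume $n_1\le T$, since otherwise our bounds are trivial. Every batch that is started then has $n_k\le2T$. Hence $\xi=\xi_k$ satisfies
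$$K\xi\le1,\qquad 1/\xi\le2T,\qquad \ell/n_k=K\xi^2,\qquad \eta_0\sqrt r\le K\xi,\qquad \eta_0^2\le\xi. \tag{2}$$

**Exploration and estimation.** The *probe* at node $p^i$ is the job with start $1$, price $p^i$ and stock $1$. For a distribution $w$ on $\mathcal A$, form $\bar w$ by adding mass $\xi$ to each probe and dividing by $1+K\xi$.

Writing $\phi_a=\phi(p_a(x))$, define
$$\Sigma_w(x,y)=\xi I+\sum_{a'}w_{a'}\phi_{a'}\phi_{a'}^\top\mathbf 1\{y_{a'}(x)\ge y\},\qquad v_w(x,a)=\phi_a^\top\Sigma_w(x,y_a(x))^{-1}\phi_a .$$
The matrix $\Sigma_w$ has one diagonal block for each cell. Let $W_w(x,a)$ be $r\xi$ plus the $w$-mass of jobs whose price at $x$ lies in the cell of $p_a(x)$. The *uncertainty* of job $a$ is
$$\psi_w(x,a)=v_w(x,a)+\frac{\eta_0}{\xi}\sqrt{W_w(x,a)\,v_w(x,a)}.$$
Its two terms will control variance and interpolation bias. Since $v_w\le2/\xi$ and $W_w\le2$, (2) gives $\psi_w\le4/\xi$.

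Batch $k$ uses a list $w^1,\dots,w^M$ of distributions on $\mathcal A$, with mean $w_k$. Define
$$V_k(w)=\frac1M\sum_{j=1}^M\mathbb E_{a\sim w}\,\mathbb E_x\,\psi_{w^j}(x,a).$$
For $k\ge2$, let $\hat V_k$ be the same expression with $x$ uniform over the contexts of batch $k-1$. Put $\hat V_1=0$.

---

**Algorithm 1: Pricing and stocking by sequenced batches**

**Input:** a job set $\mathcal A$, a scheme $(K,r,\eta)$, a calibration length $T_0$, and a calibration scheme $(K',r',\eta')$ with map $\phi'$.

**Calibration.** For $T_0$ periods, stock $1$ and post a uniformly random calibration node. Set
$$\hat d_a=\frac{K'}{T_0}\sum_{t\le T_0}\phi'(p_a(x_t))^\top\phi'(p_t)\,o_t ,$$
or $\hat d_a=0$ if $T_0=0$.

**For** $k=1,2,\dots$, until the horizon ends:

1. If $k=1$, use any list. Otherwise find a list such that, for every distribution $w$ on $\mathcal A$,
$$\hat\Phi_{k-1}(w)+\kappa_k\hat V_k(w)\le\hat\Phi_{k-1}(w_k)+4\epsilon_k. \tag{3}$$
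2. Draw $n_k$ jobs independently, or as many as there are periods left. For the $i$th, draw $j_i$ uniformly and then draw $a_i\sim\bar w^{j_i}$.
3. Execute the jobs by the sequencing rule. Let $x_i$ and $D_i$ be the context and demand met by job $a_i$.
4. For $a\in\mathcal A$, with all features evaluated at $x_i$, define
$$\alpha_i(a)=(1+K\xi_k)\,\phi_a^\top\Sigma_{w^{j_i}}(x_i,y_a(x_i))^{-1}\phi_{a_i}\,\mathbf 1\{y_{a_i}(x_i)\ge y_a(x_i)\}.$$
Estimate $\bar R_a$ by the batch average of $\alpha_i(a)R_a(x_i,D_i)$. Estimate $\mathbb P(e_a\ge u)$ by the batch average of $\alpha_i(a)\mathbf 1\{e_a(x_i,D_i)\ge u\}$.
5. Define $\hat\Phi_k$ by substituting these estimates and $\hat d$ into $\Phi$.

---

The indicator in $\alpha_i(a)$ ensures that step 4 uses only observed sales.

## 4 Regret Analysis

Define two rates for each case of Assumption 2.

| Case | $\mathsf R_1(\ell)$ | $\mathsf R_2(\ell)$ |
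|---|---|---|
| Menu | $\sqrt{KT\ell}$ | $(bT)^{2/3}(K\ell)^{1/3}$ |
| Smooth | $T^{\frac{m+1}{2m+1}}\ell^{\frac m{2m+1}}$ | $(bT)^{\frac{2m+1}{3m+1}}\ell^{\frac m{3m+1}}$ |
| Analytic | $\sqrt{T\ell}$ | $(bT)^{2/3}\ell^{1/3}$ |

An *optimization oracle* takes contexts $x_i$ and reward tables $f_i$. It returns a rule $\pi\in\Pi$ maximizing $\sum_if_i(p_\pi(x_i),\lfloor z_\pi(x_i)\rfloor_{\mathcal G})$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 on $\mathcal A_\Pi$, tuned as in the proof, satisfies*
$$\mathcal R_\Pi(T)=\tilde{\mathcal O}\big(\Lambda\,\mathsf R_1(\log NT)+\mathsf R_2(\log NT)\big).$$
*The hidden constants depend only on $m,L_0,\tau$. The second term is absent if there is only one price. If the rules use a known set of $P$ prices, the algorithm needs $\mathrm{poly}(T,P)$ arithmetic operations and oracle calls.*

Section 4.1 reduces the problem to maximizing $\Phi$. Section 4.2 analyzes the learning of $\Phi$ and completes the proof.

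### 4.1 Reduction to a Static Problem

We first show that the static objective bounds the benchmark.

**Proposition 2.** $\mathrm{OPT}(\Pi)\le T\,\Phi^*(\mathcal A_\Pi)+7\Lambda$.

*Proof.* Consider a benchmark policy with rules $\pi_t$ and inventories $I_t$. On the same $\omega_t$, run the shadow jobs
$$a_t=(s_t,\lceil I_t\rceil_{\mathcal G},\pi_t),\qquad s_1=\lfloor I_1\rfloor_{\mathcal G},\qquad s_{t+1}=e_{a_t}.$$
The shadow meets the same demand as the benchmark. It orders no more than the benchmark, and at most $2/T$ less. By induction $s_t\le I_t$, so the jobs are well defined. The shadow's ordering and holding costs are therefore no larger than the benchmark's.

Let $f_t\ge0$ be the shadow's deficit in stock and $\sigma_t\in[0,f_t]$ its deficit in sales. Then
$$f_1\le3/T,\qquad f_{t+1}\le f_t-\sigma_t+3/T.$$
Hence $\sum_t\sigma_t\le3$. Since $p+b\le2$, the shadow's total nominal profit is at least the benchmark's profit minus $6$.

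Let $w$ be the law of $a_t$ averaged over $t$. Because $a_t$ is independent of $\omega_t$, the expected total nominal profit is $T(\bar R_w-bd_w)$. Also,
$$T\Delta_w(u)=\mathbb P(s_1\ge u)-\mathbb P(s_{T+1}\ge u)$$
by telescoping. Thus $T\|\Delta_w\|_\infty\le1$, and the claim follows. ∎

For the converse we need a deterministic property of the sequencing rule.

**Lemma 1.** *Let $s_t,e_t$, for $t=1,\dots,n$, be the starts and ends of a batch in execution order. Put*
$$B=\max_{u\in\mathcal G}\big|\#\{t:s_t\ge u\}-\#\{t:e_t\ge u\}\big|.$$
*There are at most $B+1$ restarts, and $\sum_{t<n}(e_t-s_{t+1})^+\le2B+1$.*

*Proof.* Take $u=s_n$. The last job is available at every selection. So if $e_t\ge u$, the next selection is not a restart and $s_{t+1}\ge u$. If $e_t<u$, then $s_{t+1}\ge u$ exactly when the next selection is a restart. Since $s_1\ge u$, the number of restarts equals
$$\#\{t:s_t\ge u\}-\#\{t<n:e_t\ge u\}\le B+1.$$

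Now fix any positive $u\in\mathcal G$ and consider the moves from $e_t$ to $s_{t+1}$. The downward crossings $e_t\ge u>s_{t+1}$ outnumber the upward crossings $e_t<u\le s_{t+1}$ by at most $B+1$. Upward crossings occur only at restarts after the first, so there are at most $B$ of them. Each level is therefore crossed downward at most $2B+1$ times. Sum over the $T$ levels, each with weight $1/T$. ∎

**Proposition 3.** *Draw $n\le T$ jobs independently from $w$ and execute them by the sequencing rule, from any initial inventory. Suppose that each job is a probe or has a price map satisfying Assumption 1.*

1. *Indexed in the order of drawing, the jobs meet i.i.d. copies of $\omega$ that are independent of the draws.*
2. *The expected actual profit is at least $n\Phi(w)-c\Lambda\sqrt{n\log T}$.*

*Proof.* Each job is selected before its $\omega$ is seen, and is executed exactly once. The process therefore has the same law as one in which every job receives an independent $\omega$ in advance, revealed at execution. This proves the first claim.

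It follows that the expected nominal profit is $n(\bar R_w-bd_w)$. Hoeffding's maximal inequality also gives
$$\mathbb EB\le n\|\Delta_w\|_\infty+\sqrt{2n\log(2T+2)}. \tag{4}$$

Now index the jobs in execution order, and let $g_t=(I_t-y_{a_t}(x_t))^+$ be the surplus stock. Actual sales are at least nominal sales, and $I_{t+1}\ge e_t$. Except at a restart we have $I_t\ge s_t$, so the actual order is no larger than the nominal one. By Lemma 1, actual profit falls short of nominal profit by at most
$$B+1+h\sum_tg_t. \tag{5}$$

Put $g_0=0$, $\delta_1=1$ and $\delta_t=(e_{t-1}-s_t)^++1/T$ for $t>1$. Then $g_t\le\rho g_{t-1}+\delta_t$, and Lemma 1 gives $\sum_t\delta_t\le2B+3$.

Let $\tilde D_t=1$ at probes and $\tilde D_t=D_t$ otherwise. Suppose that $g_j,\dots,g_t$ are all positive. These periods contain no probe and no order, and stock remains at time $t$. Hence $\tilde D_j+\dots+\tilde D_{t-1}<1$. Unrolling the recursion to the last zero of $g$ yields
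$$g_t\le\sum_{j\le t}\delta_j\,\rho^{t-j}\,\mathbf 1\{\tilde D_j+\dots+\tilde D_{t-1}<1\}.$$

The variable $\delta_j$ is known before $\omega_j$ is drawn. Its total coefficient over $t$ is at most $1/(1-\rho)$. The coefficient is also at most the number of periods needed for the sum of the $\tilde D$ to reach $1$, stopped at the end of the batch. Each increment has conditional mean at least $\mu$, and the stopped sum is at most $2$. By optional stopping, this number has conditional mean at most $2/\mu$.

Therefore $\mathbb E\sum_tg_t\le H(2\,\mathbb EB+3)$. The expectation of (5) is then at most $\Lambda(\mathbb EB+2)$, and (4) finishes the proof. ∎

### 4.2 Learning the Static Problem

We begin with the feasibility and computation of step 1.

**Lemma 2.** *A list satisfying (3) exists. For $\mathcal A=\mathcal A_\Pi$, it can be found with $\mathrm{poly}(T,P)$ operations and oracle calls.*

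*Proof.* We first show that, for all $w$ and $x$,
$$\sum_aw_a\psi_w(x,a)\le3K\lambda. \tag{6}$$
Fix a cell, and number the jobs priced in it by decreasing stock. On the cell's block, put $S_i=\xi I+\sum_{j\le i}w_{a_j}\phi_{a_j}\phi_{a_j}^\top$. Then $\Sigma_w(x,y_{a_i}(x))\succeq S_i$ on that block, so
$$w_{a_i}v_w(x,a_i)\le w_{a_i}\phi_{a_i}^\top S_i^{-1}\phi_{a_i}=1-\frac{\det S_{i-1}}{\det S_i}\le\log\frac{\det S_i}{\det S_{i-1}}.$$
The sum over the cell is at most $r\log(1+2/\xi)\le r\lambda$.

Let $W$ be the common value of $W_w$ on the cell. By Cauchy–Schwarz, the cell contributes at most $W\sqrt{r\lambda}$ to $\sum_aw_a\sqrt{W_wv_w}$. The values $W$ sum to at most $2$ over the cells. The left side of (6) is thus at most $K\lambda+2\eta_0\sqrt{r\lambda}/\xi$, and (2) gives (6).

We now use online conditional gradient [Hazan and Kale, 2012; Hazan, 2016, Chapter 7]. This deterministic algorithm makes one linear optimization per round. Against any $M$ concave $G$-Lipschitz functions on a compact convex set of diameter $D$, its regret is $\mathcal O(DGM^{3/4})$.

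Represent each job by the zero–one vector recording its start, price and stock at every context seen so far. Run the algorithm on the convex hull of these vectors. When it plays $w^j$, give it the concave function
$$f_j(w)=\hat\Phi_{k-1}(w)+\kappa_k\,\mathbb E_{a\sim w}\hat{\mathbb E}_x\,\psi_{w^j}(x,a),$$
where $\hat{\mathbb E}_x$ averages over the contexts of batch $k-1$. Take $M$ large enough that the average regret is at most $\epsilon_k$. By (6) and the concavity of $\hat\Phi_{k-1}$,
$$\frac1M\sum_jf_j(w)\le\frac1M\sum_jf_j(w^j)+\epsilon_k\le\hat\Phi_{k-1}(w_k)+4\epsilon_k .$$
This is (3).

The dimension, the diameter and the ratio $G/\epsilon_k$ are polynomial in $T$ and $P$. A linear optimization over $\mathcal A_\Pi$ takes one oracle call for each pair $(s,\theta)$. The iterates are explicit mixtures of the returned jobs, so $\mathcal A_\Pi$ is never enumerated. ∎

Next we transfer uncertainty from the sampled contexts to the population.

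**Lemma 3.** *For $k\ge2$, with probability at least $1-|\mathcal A|e^{-\ell}$, every $w$ satisfies $V_k(w)\le16\hat V_k(w)+cK\lambda$.*

*Proof.* We use the matrix Chernoff bound [Tropp, 2012]. For $n'$ i.i.d. positive semidefinite $K\times K$ matrices with mean $I$ and norm at most $R$, the average lies between $I/2$ and $2I$, except with probability $2Ke^{-n'/(8R)}$.

Fix $w,x,a$, and let $\tilde w$ be the empirical distribution of $n'=\lceil72\lambda/\xi\rceil$ draws from $w$. Apply the bound to $\Sigma_{\tilde w}(x,y_a(x))$ and to the scalar $W_{\tilde w}(x,a)$, each normalized by its mean, with $R=3/\xi$. Except with probability $\xi/4$, both are within a factor $2$ of their means. In that case $\psi_{\tilde w}$ is within a factor $2$ of $\psi_w$. Since $0\le\psi_{\tilde w}\le4/\xi$ always,
$$\tfrac14\psi_w(x,a)\le\mathbb E_{\tilde w}\psi_{\tilde w}(x,a)\le2\psi_w(x,a)+1. \tag{7}$$

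For a fixed pair $(\tilde w,a)$, apply the scalar Chernoff bound to the $n_k/2$ contexts of batch $k-1$. Except with probability $e^{-(n'+1)\ell}$,
$$\mathbb E_x\psi_{\tilde w}(x,a)\le2\hat{\mathbb E}_x\psi_{\tilde w}(x,a)+\frac{64(n'+1)\ell}{n_k\xi}.$$
By (2), the last term is at most $cK\lambda$. There are at most $|\mathcal A|^{n'+1}$ pairs, so the inequality holds for all of them with the stated probability.

Averaging over $\tilde w$ and using (7) gives $\mathbb E_x\psi_w(x,a)\le16\hat{\mathbb E}_x\psi_w(x,a)+cK\lambda$ for all $w$ and $a$ simultaneously. Apply this to each member of the list. ∎

Let $\tilde\Phi$ denote $\Phi$ with $d$ replaced by $\hat d$.

**Lemma 4.** *With probability at least $1-1/T$, every full batch $k$ and every $w$ satisfy*
$$|\hat\Phi_k(w)-\tilde\Phi(w)|\le c_1L\Lambda\xi_k\big(\hat V_k(w)+K\lambda\big)=\tfrac18\big(\kappa_k\hat V_k(w)+\epsilon_k\big).$$

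*Proof.* Condition on the past. By Proposition 3, the samples of the batch are i.i.d. Fix a job $a$, and condition further on $x_i=x$ and $j_i=j$. Write $\alpha=\alpha_i(a)$, and let $v,W,\psi$ be evaluated at $(w^j,x,a)$. The definition of $\Sigma$ gives
$$\mathbb E[\alpha\phi_{a_i}]=\phi_a,\qquad \mathbb E\alpha^2=(1+K\xi)v,\qquad |\alpha|\le4/\xi .$$
Summing coordinates in the first identity shows that $\mathbb E\alpha=1$. Moreover, $\alpha$ vanishes unless the two prices share a cell, which has probability $W/(1+K\xi)$. Cauchy–Schwarz therefore gives
$$1\le\mathbb E|\alpha|\le\sqrt{Wv}.$$

Let $Z(D)$ be either $R_a(x,D)/3$ or $\mathbf 1\{e_a(x,D)\ge u\}$. Then $|Z|\le1$. When demand is drawn at price $p$, the mean of $Z$ is a constant plus an integral of $F(\cdot\mid x,p)$ against a signed measure of total variation at most $1$. Neither the constant nor the measure depends on $p$.

By (1), this mean is within $\eta$ of a linear function of $\phi(p)$. The conditional bias of $\alpha Z(D_i)$ is therefore at most
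$$\eta(\mathbb E|\alpha|+1)\le2L\eta_0\sqrt{Wv}\le2L\xi\psi .$$

Now average over $x$ and $j$. The bias is at most $2L\xi V_k(a)$, and the second moment is at most $2V_k(a)$. By Bernstein's inequality and (2), except with probability $2e^{-\ell}$ the estimation error is at most
$$2L\xi V_k(a)+c\sqrt{\frac{V_k(a)\ell}{n_k}}+\frac{c\ell}{\xi n_k}\le cL\xi\big(V_k(a)+K\big).$$

This bound extends to mixtures of jobs by linearity. Passing to $\hat\Phi_k$ multiplies it by at most $3+\Lambda$. For $k\ge2$ apply Lemma 3, and for $k=1$ use $V_1\le4/\xi_1\le6K$. Over at most $T$ batches, the total failure probability is at most $T(2T+5)|\mathcal A|e^{-\ell}\le1/T$. ∎

We measure the calibration error by
$$\zeta=\mathbb E\max_{a,a'}\big[(\hat d_a-d_a)-(\hat d_{a'}-d_{a'})\big].$$

**Proposition 4.** *Suppose that the price maps in $\mathcal A$ satisfy Assumption 1. Run Algorithm 1 for a prescribed number $T'\le T$ of periods, from any inventory. Its expected profit is at least*
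$$T'\Phi^*(\mathcal A)-cL\Lambda\lambda\sqrt{KT\ell}-3T_0-bT\zeta .$$

*Proof.* Put $\Gamma(w)=\max\tilde\Phi-\tilde\Phi(w)$, with the maximum taken over distributions on $\mathcal A$. On the event of Lemma 4, we show by induction that every full batch satisfies
$$|\hat\Phi_k(w)-\tilde\Phi(w)|\le\tfrac14\Gamma(w)+\epsilon_k\qquad\text{for all }w. \tag{8}$$
For $k=1$ this follows from Lemma 4, since $\hat V_1=0$. Suppose it holds for $k-1$. Using (3) and $\epsilon_{k-1}=\sqrt2\,\epsilon_k$, we get
$$0\le\kappa_k\hat V_k(w)\le\tfrac54\Gamma(w)-\tfrac34\Gamma(w_k)+7\epsilon_k. \tag{9}$$
Substituting (9) into Lemma 4 proves (8) for $k$.

Taking $w$ with $\Gamma(w)=0$ in (9) gives $\Gamma(w_k)\le10\epsilon_k$. This also applies to a shortened final batch, because (9) uses only the preceding batch. For $k=1$, and on the failure event, we use the bound $4\Lambda$ on the range of $\Phi$. Thus
$$\mathbb E[\Phi^*(\mathcal A)-\Phi(w_k)]\le10\epsilon_k+b\zeta+4\Lambda/T .$$

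The jobs of batch $k$ have law $\bar w_k$, and concavity gives $\Phi(\bar w_k)\ge\Phi(w_k)-4\Lambda K\xi_k$. Apply Proposition 3 to each batch, conditionally on the past, and sum using
$$\sum_kn_kK\xi_k=\sum_k\sqrt{K\ell n_k}\le c\sqrt{KT\ell}.$$
Each calibration period loses at most $3$. ∎

*Proof of Theorem 1.* Combine Propositions 2 and 4, noting that $\ell=\mathcal O(\log NT)$. We may assume $\ell\le T$. It remains to choose the schemes and $T_0$.

For the main scheme use Proposition 1, with $J=\lceil(T/\ell)^{1/(2m+1)}\rceil$ in the smooth case. There $J^{-m}\le\min\{m/K,\sqrt{J\ell/T}\}$. In all three cases we obtain $L\le c'$ and $\sqrt{KT\ell}=\tilde{\mathcal O}(\mathsf R_1(\ell))$.

The estimate $\hat d_a$ averages i.i.d. terms whose absolute values and second moments are at most $2K'$. By (1), its bias is at most $\eta'$. For $T_0\ge K'\ell$, Bernstein's maximal inequality gives
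$$\zeta\le2\eta'+c\sqrt{K'\ell/T_0}.$$
If $bT\ge K'\ell$, take $T_0=\lceil(bT)^{2/3}(K'\ell)^{1/3}\rceil$. Otherwise take $T_0=0$, so that $\zeta\le1$. In both cases,
$$3T_0+bT\zeta\le c(bT)^{2/3}(K'\ell)^{1/3}+2bT\eta'.$$

In the menu and analytic cases, calibrate with the main scheme. In the smooth case, use $\lceil(bT/\ell)^{1/(3m+1)}\rceil$ cells if $bT\ge\ell$. If $bT<\ell$, skip calibration at cost $bT\le\mathsf R_2(\ell)$. Each choice costs $\tilde{\mathcal O}(\mathsf R_2(\ell))$.

With one price, all $d_a$ are equal, so $T_0=0$ gives $\zeta=0$. Lemma 2 gives the computational claim. ∎

If demand were uncensored, step 4 could estimate $R_a-bD$ directly. The same proof would then give Theorem 1 without $\mathsf R_2$.

### 4.3 The Unrestricted Benchmark

Suppose now that the firm has candidate demand laws instead of a class of rules. The optimal policy also depends on the unknown context distribution, so it is not enough to list one policy for each candidate.

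**Theorem 2.** *Let Assumption 2 hold, and let Assumption 1 hold for all price maps. Let $\mathcal M$ be a known finite family of conditional laws. Suppose that some $F'\in\mathcal M$ satisfies*
$$\mathbb E_x\sup_{u,p}|F'(u\mid x,p)-F(u\mid x,p)|\le\beta .$$
*There is a policy, which does not use $\beta$, such that*
$$\mathcal R(T)=\tilde{\mathcal O}\big(\Lambda\,\mathsf R_1(\log(|\mathcal M|T))+\mathsf R_2(\log(|\mathcal M|T))\big)+c'\Lambda\beta T .$$
*Without contexts, $\mathcal R(T)=\tilde{\mathcal O}(\Lambda\mathsf R_1(1)+\mathsf R_2(1))$ is attainable with no candidate family.*

*Proof.* Let $\mathcal P_0$ be the menu, or $T+1$ equally spaced prices in the interval cases. For $\gamma\in\mathbb R^{\mathcal G}$ with $\|\gamma\|_1\le\Lambda$, define
$$Q_F(\gamma,a,x)=\mathbb E_F\Big[R_a-bD-\sum_u\gamma_u\big(\mathbf 1\{s_a\ge u\}-\mathbf 1\{e_a\ge u\}\big)\,\Big|\,x\Big].$$
Then $|Q_F|\le3\Lambda$ and $\Phi(w)=\min_\gamma\mathbb E_{a\sim w}\mathbb E_xQ_F(\gamma,a,x)$. Replacing $F$ by $F'$ changes $Q$ by at most $c\Lambda\sup_{u,p}|F-F'|$. Rounding the price to $\mathcal P_0$ changes $Q_F$ by at most $c'\Lambda/T$.

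Let $a(\gamma,s)$ be the job with start $s$ that maximizes $Q_{F'}$ at each context, over prices in $\mathcal P_0$ and feasible stocks in $\mathcal G$. Call the maximum $G(\gamma,s,x)$. It is convex in $\gamma$.

The shadow construction of Proposition 2 applies to any policy, and the terms involving $\gamma$ telescope along it. Hence, for every $\gamma$,
$$\mathrm{OPT}/T\le\max_s\mathbb E_xG(\gamma,s,x)+c'\Lambda(\beta+1/T). \tag{10}$$

Given $n\le T$ sampled contexts, run two copies of exponential weights. The first plays distributions $\nu_i$ on $\mathcal G$ and receives gains $G(\gamma_i,s,x_i)$. The second plays mixtures $\gamma_i$ of the $2|\mathcal G|$ vertices of the $\ell_1$ ball and receives the affine losses
$$f_i(\gamma)=\sum_s\nu_i(s)\,Q_{F'}(\gamma,a(\gamma_i,s),x_i).$$
Both $\nu_i$ and $\gamma_i$ depend only on earlier contexts.

Let $w$ put mass $\nu_i(s)/n$ on $a(\gamma_i,s)$, and set $\varepsilon=c\Lambda(\beta+\sqrt{\log T/n})$. Azuma's inequality at the vertices, followed by the two regret bounds, gives
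$$\mathbb E\Phi(w)\ge\mathbb E\min_\gamma\frac1n\sum_if_i(\gamma)-\varepsilon\ge\frac1n\sum_i\mathbb Ef_i(\gamma_i)-2\varepsilon\ge\max_s\frac1n\sum_i\mathbb E\,G(\gamma_i,s,x_i)-3\varepsilon .$$
Apply Jensen's inequality, and then (10) at $\gamma=\frac1n\sum_i\mathbb E\gamma_i$. This yields $\mathbb E\Phi(w)\ge\mathrm{OPT}/T-c'\varepsilon$.

Perform this construction for every member of $\mathcal M$, and collect the jobs in a set $\mathcal A$. Then
$$|\mathcal A|\le|\mathcal M|T(T+1),\qquad \mathbb E\,\Phi^*(\mathcal A)\ge\mathrm{OPT}/T-c'\varepsilon.$$
Split the horizon into stages of doubling length, acting arbitrarily in the first period. In each later stage, run Algorithm 1 on the set built from the previous stage's contexts. Summing Proposition 4 over the $\mathcal O(\log T)$ stages, with the tuning of Theorem 1, proves the bound.

Without contexts, take all jobs with prices in $\mathcal P_0$. There are at most $|\mathcal P_0|(T+1)^2$ of them. Apply Proposition 2, round the prices, and apply Proposition 4. ∎

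### 4.4 Lower Bounds

**Theorem 3.** *Let $b\in[0,1]$ and $d=\lfloor\log N/\log(4T)\rfloor$, and suppose $1\le d\le T$. In the menu case, suppose also that $K\ge2$ and $Kd\le T$. In each case of Assumption 2, with suitable fixed $L_0$ and $\tau$, there are a class $\Pi$ and a family $\mathcal M$, each of size at most $N$, such that every policy has*
$$\mathcal R_\Pi(T)=\mathcal R(T)\ge c'\big(\mathsf R_1(d)+\mathsf R_2(d)\big)$$
*for some $F\in\mathcal M$. These instances have $\Lambda=3$. The first term remains when demand is uncensored.*

*Proof.* Take $\rho=I_1=0$, $C=0$, $h=1$ and $\mathcal P\subseteq[1/2,1]$. Contexts are uniform on $d$ points. For an integer $A\ge2$, choose prices $p^1,\dots,p^A$ and functions $\chi_j:\mathcal P\to[0,1]$ with $\chi_j(p^j)=1$ and $\sum_j\chi_j\le1$. Let $\Pi$ consist of all maps from contexts to these prices, with target $1/2$.

Demand takes values in $\{0,\frac12,\frac34,1\}$. Its baseline tail probabilities are
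$$S_1=\mathbb P(D\ge\tfrac12)=\frac5{4(p+1)},\qquad S_2=\mathbb P(D\ge\tfrac34)=\frac16,\qquad S_3=\mathbb P(D=1)=\frac1{12}.$$
Each context independently receives label $0$ with probability $1/2$, and otherwise a uniform label in $\{1,\dots,A\}$. Label $0$ keeps the baseline. For $\varepsilon\le1/24$, we use two families.

- **Family I:** label $j$ adds $\varepsilon\chi_j(p)/(p+1)$ to $S_1$.
- **Family II:** label $j$ subtracts $\varepsilon\chi_j(p)$ from $S_3$.

Expected profit has slope $(p+b+1)\mathbb P(D>y)-1$ in $y$. This is positive below $1/2$ and at most $-1/2$ above it. So stock $1/2$ is optimal, and any stock above $3/4$ loses at least $1/8$. At stock $1/2$, expected profit is
$$\tfrac12\big((p+1)S_1-1\big)-\tfrac b4(S_2+S_3).$$
Under label $0$ this does not depend on $p$. Under label $j$, price $p$ loses $g(1-\chi_j(p))$, where $g=\varepsilon/2$ in Family I and $g=b\varepsilon/4$ in Family II. In particular, $\Pi$ contains an optimal policy.

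Fix a context $x$ and all other labels. Let $\mathbb P_j$ be the law of the history when $x$ has label $j$. In Family I, call every visit to $x$ *informative*. In Family II, call a visit informative only if $y_t>3/4$. In all other periods, sales have the same conditional law under every label of $x$. Let $M$ be the expected number of informative visits under $\mathbb P_0$.

Every demand value has probability at least $1/24$. An informative visit therefore contributes at most $c\varepsilon^2\chi_j(p_t)$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$, even if demand is observed. The chain rule and Pinsker's inequality give, for an absolute constant $c_2$,
$$\frac1A\sum_{j=1}^A\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le c_2\varepsilon\sqrt{M/A}.$$
The event $x_t=x$ is independent of the past and has probability $1/d$. So the regret at $x$, averaged over nonzero labels, is at least
$$\frac{gT}{d}\Big(1-\frac1A-c_2\varepsilon\sqrt{M/A}\Big). \tag{11}$$

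In Family I we have $M=T/d$. If $dA\le3T$, take $\varepsilon=c\sqrt{dA/T}$ with $c$ small. Summing (11) over contexts gives Bayes regret at least $c\sqrt{dAT}$.

In Family II there are two cases. Either (11) is at least $gT/(4d)$, or $M\ge A/(16c_2^2\varepsilon^2)$. In the second case, the regret at $x$ under label $0$ is at least $M/8$. The Bayes regret is thus at least
$$c\min\{b\varepsilon T,\ dA/\varepsilon^2\}.$$
If $dA\le3bT$, the choice $\varepsilon=c(dA/(bT))^{1/3}$ gives $c(bT)^{2/3}(dA)^{1/3}$.

It remains to choose the functions $\chi_j$.

- **Menu:** take $A=K$ and the indicators of the prices.
- **Analytic:** take $\mathcal P=[1/2,1]$, $A=2$, $\chi_1=2-2p$ and $\chi_2=2p-1$.
- **Smooth:** take $\mathcal P=[1/2,1]$ and disjoint rescaled copies of a fixed smooth bump, each of width $1/(2A)$. Use $A=1+\lceil(T/d)^{1/(2m+1)}\rceil$ in Family I and $A=1+\lceil(bT/d)^{1/(3m+1)}\rceil$ in Family II. Then $\varepsilon A^m\le c'$, so the derivatives up to order $m$ are bounded.

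Family I yields $\mathsf R_1(d)$. Family II yields $\mathsf R_2(d)$ whenever $bT\ge d$, or $bT\ge Kd$ for a menu. If that condition fails, then $\mathsf R_2(d)\le\mathsf R_1(d)$. Choose the family with the larger bound. It has $(A+1)^d\le(4T)^d\le N$ members, and $|\Pi|=A^d\le N$. ∎

## 5 Conclusion

We determined, up to logarithms and for bounded $\Lambda$, the minimax regret of contextual pricing and inventory control with general censored demand and a dynamic benchmark. Carry-over and general ordering costs leave the contextual bandit rate unchanged. Censoring changes the rate only through the unobserved lost-sales penalty.

Some questions remain. We have not shown that the linear dependence on $\Lambda$ is optimal. The algorithm of Theorem 1 is oracle-efficient, but we have not tested it numerically, and the policy of Theorem 2 enumerates its candidates. Finally, the sequencing rule relies on a one-dimensional state, so lead times and multiple products need a further idea.
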